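# A Sharp Dimension Threshold for Global Likelihood Fitting in Regression with Gaussian Regressors and Autoregressive Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

The least squares criterion for a regression with autoregressive errors is not convex, and the classical oracle theory for its lasso version concerns a local minimizer. We determine when the global minimizer can be trusted. The model has $n$ observations, $p$ Gaussian regressors with separable covariance, $q$ fitted lags and sub-Gaussian innovations, with $p\to\infty$, $p=o(n)$ and $q\log n=o(n)$. The global minimizer estimates the regression consistently if $\lim p^2q/n^2$ is below an explicit constant $\tau^*$, and inconsistently if the limit is above it. For serially independent data, $\tau^*\approx0.995$. The same threshold holds for the exact Gaussian likelihood. If $p\log n=o(n)$, it also holds for AIC, BIC and the BIC-tuned lasso, provided that the unpenalized global fit is a candidate. When $q=o(p)$, the global minimizer below the threshold is as efficient as generalized least squares with known error dynamics. For finite limits above the threshold, an efficient local minimizer survives but is no longer global.

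**Key words:** BIC; Cochrane–Orcutt; Lasso; Logarithmic Capacity; Phase Transition; REGAR

## 1 Introduction

Wang, Li and Tsai (2007) proposed selecting the regressors and the lags of a regression with autoregressive errors (REGAR) by adding lasso penalties to the criterion of Cochrane and Orcutt (1949). For fixed $p$ and $q$, they showed that a local minimizer has the oracle property. They also noted that the criterion is not convex, so their algorithm might miss the global minimizer. Their adaptive weights come from the unpenalized fit, and their BIC compares attained values of the criterion. It is therefore important to know how many regressors and lags can be offered before a smaller criterion value stops indicating a better fit.

Examples with multiple minima have long been known (Dufour, Gaudry and Liem, 1980). The high-dimensional literature has mostly avoided the joint criterion. Nardi and Rinaldo (2011) and Basu and Michailidis (2015) treat convex lasso problems. Cheng, Ing and Yu (2015) and Nobari and Gibberd (2024) estimate the error dynamics from preliminary residuals. Moniri and Hassani (2024) and Lahiry and Tieplova (2026) obtain exact risk formulas for ridge regression with dependent rows, but fit no error dynamics. We know of no earlier result that locates the boundary of consistency for the joint likelihood when $p$ and $q$ both grow.

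We find this boundary for Gaussian regressors with separable covariance. Counting parameters would suggest the condition $p+q=o(n)$. The governing quantity is instead $p^2q/n^2$, and the estimation error jumps when it crosses an explicit constant. With $p=q$, the likelihood fails with only a constant times $n^{2/3}$ parameters, even when the true model has a single regressor and independent errors. A precedent for such a sharp result is the threshold of Candès and Sur (2020) for logistic regression, where the maximum likelihood estimator (MLE) ceases to exist at $p\asymp n$. Here the MLE continues to exist, and it fails while the number of parameters is $o(n)$.

The mechanism is as follows. The $p$ regression coefficients can cancel the residual series on a frequency band of width proportional to $p/n$. A series with a spectral gap is highly predictable, at a rate set by the logarithmic capacity of its spectrum (Rosenblatt, 1957; Babayan and Ginovyan, 2023). With $q$ lags, the gain in log prediction error is of order $q(p/n)^2$, and this can outweigh the cost of a wrong regression.

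The filters that exploit the gap have exponentially large coefficients. Our main tool is therefore an approximation of the criterion, in relative error, over all filters at once. It combines Gordon's (1985) inequality, used as in Thrampoulidis, Oymak and Hassibi (2015), with a discrete form of Dirichlet–Neumann bracketing.

Section 2 defines the criteria, and Section 3 states the results. Section 4 gives examples, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2 The Model and the Criteria

Let $N=n+q$ and
$$y_t=x_t'\beta^0+e_t,\qquad e_t=\sum_{j=1}^q\phi_j^0e_{t-j}+\epsilon_t\qquad(t=1,\dots,N).$$
For $\theta=(\beta,\phi)\in\mathbb R^p\times\mathbb R^q$, put $z_t=y_t-x_t'\beta$, $a(\zeta)=1-\sum_j\phi_j\zeta^j$ and $w(\omega)=|a(e^{i\omega})|^2$. Call $\phi$ *stable* if $a$ has no zero in the closed unit disk. The conditional Gaussian MLE minimizes
$$L_n(\theta)=\sum_{t=q+1}^N\Big(z_t-\sum_{j=1}^q\phi_jz_{t-j}\Big)^2 .$$
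The lasso criteria of Wang, Li and Tsai add $n\sum\lambda_j|\beta_j|+n\sum\gamma_j|\phi_j|$ to $L_n$.

Write $\int$ for the average over $\omega\in[-\pi,\pi]$, and $|G|$ for the normalized measure of a set $G$. Let $T_M(F)$ be the $M\times M$ Toeplitz matrix with entries $\int Fe^{i(j-k)\omega}$. Define
$$L_n^+(\theta)=\inf\{\|a*\xi\|^2:\ \xi\in\ell^2(\mathbb Z),\ \xi_t=z_t\text{ for }1\le t\le N\}\ \ge L_n(\theta).$$
This is a nonnegative quadratic form in $z$, equal to $z'T_N(1/w)^{-1}z$ when $\phi$ is stable. After the variance is profiled out, the exact Gaussian MLE therefore minimizes
$$E_n(\theta)=\log\{L_n^+(\theta)/n\}+N^{-1}\log\det T_N(1/w)$$
over stable $\phi$. The determinant is a product of prediction variances, each at least one. Hence $E_n\ge\log(L_n/n)$.

## 3 Theoretical Properties

The following conditions are assumed throughout.

(C.1) The $\epsilon_t$ are independent copies of a fixed sub-Gaussian variable with mean zero and variance $\sigma^2>0$. They are independent of $\{x_t\}$.

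(C.2) The true polynomial $a^0$ is fixed and stable, and $\{e_t\}$ is stationary.

(C.3) The process $\{x_t\}$ is centered Gaussian with $\operatorname{cov}(x_t,x_{t+k})=g_k\Sigma$, where $\Sigma$ is any positive definite matrix. The scalars $g_k$ are fixed, with $g_0=1$, $\sum|g_k|<\infty$ and $g(\omega)=\sum g_ke^{ik\omega}>0$.

(C.4) $p\to\infty$, $\limsup p/n<1$, $q\ge\max(1,\deg a^0)$ and $q\log n=o(n)$.

The vector $\beta^0$ is arbitrary. Put $f=\sigma^2/|a^0|^2$, $s=f/g$ and $\kappa_n=p/n$. We measure estimation error by
$$r(\beta)=\|\beta-\beta^0\|_\Sigma^2=(\beta-\beta^0)'\Sigma(\beta-\beta^0),$$
and call an estimator *consistent* if this error tends to zero in probability.

### 3.1 A Uniform Approximation

For $\mu>0$ let $h_\mu=\mu wg/(1+\mu wg)$, and define
$$D(\phi,r,\kappa)=\sup_{\mu>0}\frac1\mu\Big\{\int(s+r)h_\mu-r\kappa\Big\}.$$

**Theorem 1.** *Fix $\eta\in(0,1)$. With probability tending to one, for all $\phi\in\mathbb R^q$ and all $r>0$,*
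$$\min_{r(\beta)=r}L_n(\beta,\phi)\ge(1-\eta)\,nD\big(\phi,r,(1+\eta)\kappa_n\big),$$
$$\min_{r(\beta)\le r}L_n^+(\beta,\phi)\le(1+\eta)\,nD\big(\phi,r,(1-\eta)\kappa_n\big).$$
*The bounds also hold simultaneously for all real polynomials $a$ of degree at most $q$, without the normalization $a(0)=1$.*

See Appendix A for the proof. The theorem reduces the global behavior of the likelihood to an extremal problem for polynomials. To solve that problem, let $\rho_r(\omega)=r/\{s(\omega)+r\}$ and
$$I(r)=\int\log\Big(1+\frac rs\Big),\qquad m(r)=\max\Big\{\rho_r(0)^2,\ \rho_r(\pi)^2,\ \tfrac12\max_\omega\rho_r(\omega)^2\Big\}.$$

**Lemma 1.** *Let $\kappa\to0$ and $c_n=\pi^2q\kappa^2/4$.*

*(a) Uniformly in $\phi\in\mathbb R^q$ and $r>0$, the quantity $D=D(\phi,r,\kappa)$ satisfies*
$$\log(D/\sigma^2)\ge\int\log w+I(r)-c_nm(r)-o(1+c_n),\tag{1}$$
$$\log(D/\sigma^2)\ge I(r)-C\kappa\log(1+\|\phi\|_1)-o(1).\tag{2}$$

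*(b) If $q\to\infty$, then for each fixed $r>0$ there is a sequence of stable $\phi$ with*
$$\log(D/\sigma^2)+N^{-1}\log\det T_N(1/w)\le I(r)-c_nm(r)+o(1+c_n).$$

The proof is in Appendix B. Note that $\int\log w\ge0$ by Jensen's formula. The term $I(r)$ is the cost of a regression error $r$, and $c_nm(r)$ is the gain from the best spectral gap that this error permits. The factor $\frac12$ in $m$ appears because a gap away from $0$ and $\pi$ must be split between $\omega$ and $-\omega$.

### 3.2 The Global Minimizer

Define
$$\Psi_\tau(r)=I(r)-\frac{\pi^2\tau}4m(r),\qquad \tau^*=\frac4{\pi^2}\inf_{r>0}\frac{I(r)}{m(r)}.\tag{3}$$
The ratio $I/m$ is continuous and positive, and it diverges as $r\to0$ and as $r\to\infty$. Thus $0<\tau^*<\infty$.

**Theorem 2.** *Let $p/n\to0$ and $p^2q/n^2\to\tau\in[0,\infty]$. With probability tending to one, $L_n$ has a global minimizer. Let $\hat\theta$ be any estimator that minimizes either $\log L_n$ or $E_n$ to within $o_p(1)$, and put $\hat\sigma^2=L_n(\hat\theta)/n$.*

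*(a) If $\tau<\tau^*$, then $r(\hat\beta)\to_p0$ and $\hat\sigma^2\to_p\sigma^2$.*

*(b) If $\tau^*<\tau<\infty$, the minimizers of $\Psi_\tau$ form a compact subset of $(0,\infty)$. The distance from $r(\hat\beta)$ to this set is $o_p(1)$, and*
$$\hat\sigma^2\to_p\sigma^2\exp(\min\Psi_\tau)<\sigma^2 .$$

*(c) If $\tau=\infty$, then $r(\hat\beta)\to_p\infty$ and $\hat\sigma^2\to_p0$.*

*In cases (b) and (c), there is a constant $c>0$ such that $P(\|\hat\phi\|_1\ge e^{cn/p})\to1$.*

Appendix C contains the proof. Since $I/m$ diverges at zero, the minimizers in (b) stay away from zero as $\tau\downarrow\tau^*$. The transition is therefore discontinuous. Because the theorem covers approximate minimizers, it also applies to model selection.

**Corollary 1.** *In the setting of Theorem 2, suppose that $p\log n=o(n)$. Take any collection of fits, possibly data dependent, that contains a global minimizer of $L_n$. Select $\hat\theta$ from it by minimizing $\log(L_n/n)+k_n\,\mathrm{df}/n$, where $\mathrm{df}$ is the number of nonzero coefficients and $k_n=2$ or $\log n$. Then all conclusions of Theorem 2 hold for $\hat\theta$.*

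The corollary covers subset and order selection by AIC or BIC. It also covers both lasso estimators of Wang, Li and Tsai with their BIC selector, if the criteria are minimized globally and the tuning grid contains zero, as theirs does. These procedures fail above $\tau^*$ however sparse the true model is.

**Remark 1.** Let $p/n\to0$. By Theorem 1 and (2), an estimator is consistent whenever $\hat\sigma^2\le\sigma^2+o_p(1)$ and $\log(1+\|\hat\phi\|_1)=o_p(n/p)$. Shrinkage of $\phi$ can thus protect the regression estimate, but BIC does not reward that protection.

### 3.3 The Efficient Local Minimizer

Let $\beta^\circ$ minimize $L_n(\cdot,\phi^0)$. This is the generalized least squares estimator of an oracle who knows the error dynamics.

**Theorem 3.** *Let $p/n\to0$ and $p^2q/n^2\to\tau<\infty$. With probability tending to one, $L_n$ has a local minimizer $\check\theta$, and*
$$\|\check\beta-\beta^\circ\|_\Sigma^2=O_p\Big(\frac qn+\frac{p^2}{n^2}\Big).$$
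*If $pq^2=O(n^2)$, the same bound holds for $\|\check\phi-\phi^0\|^2$. If $q=o(p)$, then $nr(\check\beta)/p$ and $nr(\beta^\circ)/p$ both converge in probability to $(\int s^{-1})^{-1}$.*

*If $\tau<\tau^*$, any global minimizer can serve as $\check\theta$. If $\tau>\tau^*$, the probability that $\check\theta$ is a global minimizer tends to zero.*

The proof is in Appendix D. Below the threshold, a search for the global minimum finds the right solution. Above it, the search discards that solution.

## 4 Examples

**Equal spectral shapes.** Suppose that $s$ is constant, as it is when regressors and errors are serially independent. Then $s=\operatorname{var}(e_t)$, and (3) becomes
$$\tau^*=\frac4{\pi^2}\min_{0<\rho<1}\frac{-\log(1-\rho)}{\rho^2}\approx0.995 .$$
The minimum is attained at $\rho\approx0.715$. At the threshold, $r(\hat\beta)$ jumps from zero to about $2.51\operatorname{var}(e_t)$.

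**Persistent regressors.** Let the errors be independent and $g_k=\vartheta^{|k|}$, with $0<\vartheta<1$. Taking $r=s(0)$ in (3) gives
$$\tau^*\le\frac{16}{\pi^2}\cdot\frac{1-\vartheta}{1+\vartheta}.$$
Persistence in the regressors can therefore make the threshold arbitrarily small.

## 5 Discussion

Under (C.1)–(C.4) with $p=o(n)$, the ratio $p^2q/n^2$ decides whether global likelihood fitting of a REGAR model is consistent. We have not treated the boundary case $\tau=\tau^*$, and we prove efficiency only for $q=o(p)$. Corollary 1 concerns estimation error and makes no claim about support recovery below the threshold.

Two further questions remain open. One is whether the constant $\tau^*$ persists for non-Gaussian regressors, and what replaces it for nonseparable covariances. The other is which minimizer the Cochrane–Orcutt iteration reaches from an ordinary least squares start. Above the threshold, that iteration can be consistent only by missing the global minimum.

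## Appendix

A linear change of regressors lets us take $\Sigma=\mathrm{Id}$. Write $b=\beta-\beta^0$, $r=\|b\|^2$ and $z=e-Xb$. Then $X=\Gamma^{1/2}\Xi$, where $\Gamma=T_N(g)$ and $\Xi$ has independent standard normal entries. Matrix norms are operator norms unless marked otherwise, and matrix inequalities are in the semidefinite order.

### Appendix A: Proof of Theorem 1

Extend a vector $z\in\mathbb R^N$ by zeros. A *window* $J$ is a set of $M$ consecutive integers. Let $S^+$ be the sum of $z_Jz_J'$ over all windows, and $S^-$ the sum over windows contained in $[1,N]$.

**Lemma A.1.** *Let $z$ be a stretch of a fixed stationary linear process driven by independent, centered, uniformly sub-Gaussian variables of unit variance. Suppose that it has absolutely summable autocovariances and spectral density $F$. If $M\log n=o(n)$, then $\|S^\pm/n-T_M(F)\|\to_p0$.*

*Proof.* The argument is standard; compare Xiao and Wu (2012). The matrix $S^+/n-T_M(F)$ is Toeplitz. Its norm is at most the supremum modulus of the trigonometric polynomial of degree below $M$ formed from its entries. By Bernstein's inequality, a grid of $O(M)$ frequencies controls this supremum.

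At each frequency the polynomial has mean $o(1)$, uniformly. Its random part is $z'Wz/n$, where $\|W\|\le2M$ and $\|W\|_F^2\le2MN$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) bounds the probability of a deviation $\eta<1$ by $2e^{-c\eta^2n/M}$. A union bound proves the claim for $S^+$.

Next, $0\le S^+-S^-$, and this difference is at most the sum of the matrices $S^+$ formed from the first $M$ and the last $M$ observations alone. Their norms are at most the suprema of $|\sum z_te^{it\omega}|^2$ over those blocks. The same grid shows that these suprema are $O_p(M\log n)=o_p(n)$. ∎

For a real polynomial $c$ of degree at most $q$, put $h=|c|^2/(1+|c|^2)$ and
$$H^-(z)=\inf_\xi\big\{\|z-\xi\|_{[1,N]}^2+\|c*\xi\|_{[q+1,N]}^2\big\},\qquad H^+(z)=\inf_\xi\big\{\|z-\xi\|^2_{[1,N]}+\|c*\xi\|_{\mathbb Z}^2\big\}.$$
The subscripts give the ranges of summation.

**Lemma A.2.** *Suppose that $q<M\le N$ and $(1-\eta)nT_M(F)\le S^-\le S^+\le(1+\eta)nT_M(F)$. Let $F_M$ be the Fejér mean of $F$. Then, for every $c$,*
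$$H^-(z)\ge(1-\eta)\,n\int h\Big(F_M-\frac qM\max F\Big),$$
$$H^+(z)\le(1+\eta)\Big(1+\frac qM\Big)n\int h\Big(F_M+\frac qM\max F\Big).$$

*Proof.* Let $C_M$ be the $(M-q)\times M$ matrix of convolution by $c$ within a window. Set
$$K_M^-=C_M'C_M(\mathrm{Id}+C_M'C_M)^{-1},\qquad K_M^+=T_M(|c|^2)\{\mathrm{Id}+T_M(|c|^2)\}^{-1}.$$
For $v$ supported in a window, Parseval's identity gives
$$v'T_M(h)v=\min_{\xi\in\ell^2}\{\|v-\xi\|^2+\|c*\xi\|^2\}.$$
Dropping the terms that involve coordinates outside the window turns this minimum into $v'K_M^-v$. Requiring $\xi$ to be supported in the window turns it into $v'K_M^+v$. Hence $K_M^-\le T_M(h)\le K_M^+$.

Since $C_MC_M'=T_{M-q}(|c|^2)$, we have $\operatorname{tr}K_M^-=\operatorname{tr}K_{M-q}^+$. Therefore
$$\operatorname{tr}K_M^-\ge(M-q)\int h,\qquad\operatorname{tr}K_M^+=\operatorname{tr}K_{M+q}^-\le(M+q)\int h .$$
Both $K_M^\pm$ thus lie within $q\int h$ of $T_M(h)$ in trace norm. Also, $\operatorname{tr}\{T_M(h)T_M(F)\}=M\int hF_M$.

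Each term in $H^-$ belongs to at most $M$ windows, so $MH^-\ge\operatorname{tr}(K_M^-S^-)$. For $H^+$, let $\xi_J$ be the minimizer supported in $J$ that attains $z_J'K_M^+z_J$, and take $\xi=M^{-1}\sum_J\xi_J$. Each coordinate lies in $M$ windows and in the supports of at most $M+q$ of the sequences $c*\xi_J$. The Cauchy–Schwarz inequality gives $MH^+\le(1+q/M)\operatorname{tr}(K_M^+S^+)$. The stated bounds follow. ∎

**The auxiliary problem.** Write $L_n=\|A^-z\|^2$ and $L_n^+=\|A^+z\|^2$. Take standard normal vectors $\zeta_1\in\mathbb R^N$ and $\zeta_2\in\mathbb R^p$, independent of each other and of $e$. Put $z_r=e-\sqrt r\,\Gamma^{1/2}\zeta_1$. For $A=A^\pm$, define
$$H_\mu(A,r)=\min_d\{\|d\|^2+\mu\|A(z_r-\Gamma^{1/2}d)\|^2\}=\mu z_r'A'(\mathrm{Id}+\mu A\Gamma A')^{-1}Az_r .$$
We claim that, uniformly in $a$, $r$ and $\mu$,
$$H_\mu(A^\pm,r)=\{1+o_p(1)\}\,n\int(s+r)h_\mu.\tag{A.1}$$

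Choose a fixed real polynomial $\psi$, of degree $\ell$ and with no zero in the closed disk, such that $|\psi|^2/g\in[1-\eta,1+\eta]$. Replacing $\Gamma$ by $T_N(|\psi|^2)$ inside the inverse changes $H_\mu$ by a factor $1+O(\eta)$. We have $T_N(|\psi|^2)=BB'$, where $B$ is the $N\times(N+\ell)$ convolution matrix of $\psi$.

Extend $z_r$ to a stationary process and filter it by $1/\psi$. This gives $z_r=B\tilde z_r$, where $\tilde z_r$ has spectral density $F=(f+rg)/|\psi|^2$. After the replacement, $H_\mu(A^-,r)=H^-(\tilde z_r)$ and $H_\mu(A^+,r)\le H^+(\tilde z_r)$. Here $c=\sqrt\mu\,a\psi$, and $(N+\ell,q+\ell)$ replaces $(N,q)$.

Choose $M$ with $q/M\to0$ and $M\log n=o(n)$. Apply Lemma A.1 to the two component processes of $\tilde z_r$ and to their sum. By polarization, the hypothesis of Lemma A.2 holds for all $r$ at once, with probability tending to one. The functions $F/(1+r)$ are equicontinuous and bounded away from zero and infinity, so $F_M/F\to1$ uniformly. Since $H_\mu(A^-,r)\le H_\mu(A^+,r)$ and $\eta$ is arbitrary, Lemma A.2 yields (A.1).

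By the minimax theorem,
$$\Phi(A,r):=\max_{\|v\|\le1}\big\{v'Az_r-\sqrt r\,\|\zeta_2\|\,\|\Gamma^{1/2}A'v\|\big\}=\min_{\|d\|^2\le r\|\zeta_2\|^2}\|A(z_r-\Gamma^{1/2}d)\| .$$
Lagrange duality gives $\Phi(A,r)^2=\sup_{\mu>0}\{H_\mu(A,r)-r\|\zeta_2\|^2\}/\mu$. Let $l_-$ and $l_+$ be the square roots of the two right sides in Theorem 1. By (A.1) and $\|\zeta_2\|^2/p\to_p1$, with probability tending to one,
$$\Phi(A^-,r)\ge l_-\quad\text{and}\quad\Phi(A^+,r)\le l_+\qquad\text{for all }a,r.\tag{A.2}$$

**Comparison.** We use Gordon's (1985) inequality in the following form. Consider finite arrays $u_{ij}\in\mathbb R^N$, $b_{ij}\in\mathbb R^p$ and $c_{ij}\in\mathbb R$. Suppose that for each $i$, either $u_{ij}$ or $b_{ij}$ does not depend on $j$. Then
$$P\big(\min_i\max_j\{u_{ij}'\Xi b_{ij}+c_{ij}\}<0\big)\le2P\big(\min_i\max_j\{\|b_{ij}\|\zeta_1'u_{ij}+\|u_{ij}\|\zeta_2'b_{ij}+c_{ij}\}<0\big).$$
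To obtain this form, add $\zeta_0\|u\|\|b\|$ to the first process, where $\zeta_0$ is an independent standard normal variable. Its covariance then exceeds that of the second process by
$$(\|u\|\|\tilde u\|-u'\tilde u)(\|b\|\|\tilde b\|-b'\tilde b)\ge0,$$
with equality within rows. These are Gordon's hypotheses, and restricting to $\zeta_0\le0$ gives the factor two. Finite approximation and separability extend the inequality to the families below. We apply it twice, conditionally on $e$.

For the lower bound, index the rows by $(a,b)$ and maximize $v'A^-(e-\Gamma^{1/2}\Xi b)-l_-$ over $\|v\|\le1$. The maximum of the comparison process is at least $\Phi(A^-,r)-l_-$.

For the upper bound, index the rows by $(a,r,v)$ with $\|v\|\le1$, and maximize $l_+-v'A^+(e-\Gamma^{1/2}\Xi b)$ over $\|b\|^2=r$. The maximum of the comparison process is at least $l_+-\Phi(A^+,r)$. If all the original row maxima are nonnegative, the minimax theorem gives $\min_{\|b\|^2\le r}\|A^+(e-Xb)\|\le l_+$.

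In both cases, (A.2) completes the proof. ∎

### Appendix B: Proof of Lemma 1

Let $\Lambda$ be the operator that multiplies the $k$th Fourier coefficient by $|k|$. Part (b) of the next lemma is a form of the Bernstein–Walsh inequality.

**Lemma B.1.** *(a) If $R$ is a positive trigonometric polynomial of degree at most $q$, then $\Lambda\log R\le q$.*

*(b) Let $v$ be smooth and real, with $\Lambda v\le Q$ and $\delta=|\{v>0\}|\le\frac12$. Then*
$$\int v_+\le-2Q\log\cos(\pi\delta/2),\qquad\max v\le CQ\delta .$$

*Proof.* (a) The polynomial $R$ is a constant times a product of at most $q$ factors $|1-\zeta e^{i\omega}|^2$ with $|\zeta|<1$. Applying $\Lambda$ to the logarithm of such a factor gives one minus a Poisson kernel.

(b) We may assume that $\delta>0$. The function
$$U(\zeta)=\int v+\int2(Q-\Lambda v)\log|\zeta-e^{i\omega}|$$
is continuous and subharmonic, and equals $2Q\log|\zeta|+O(1)$ at infinity. Comparing Fourier coefficients shows that $U=v$ on the circle.

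Let $E=\{v\le0\}$, and let $g_E$ be the Green function of the complement of $E$ with pole at infinity. The maximum principle gives $v_+\le2Qg_E$ on the circle. Now $g_E(\zeta)+\log\operatorname{cap}E$ is the average of $\log|\zeta-\cdot|$ under the equilibrium measure of $E$. Its mean over the circle is zero, so $\int g_E=-\log\operatorname{cap}E$. A compact subset of the unit circle with length $l$ has capacity at least $\sin(l/4)$ (Ransford, 1995, Theorem 5.3.2). Taking $l=2\pi(1-\delta)$ proves the first bound.

For the Poisson semigroup $P_y=e^{-y\Lambda}$,
$$v=P_yv+\int_0^yP_x\Lambda v\,dx\le\coth(y/2)\int v_++Qy .$$
Taking $y=\delta$ proves the second bound. ∎

**Proof of Lemma 1(a).** Fix $\eta\in(0,\frac12)$. Choose $\mu$ so that $h=h_\mu$ satisfies $(1-\eta)\int(s+r)h^2=r\kappa$. Then $\int h\le\sqrt{2\kappa}$ and
$$D\ge\int\frac{w(f+rg)}{1+\mu wg}\{1-(1-\eta)h\}.$$
Put $u=\log(1+\mu w)$, and note that $\log(1+\mu wg)\le u+Ch$. Since $\int\log f=\log\sigma^2$, Jensen's inequality gives
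$$\log(D/\sigma^2)\ge\int\log w+I(r)-\int u-C_\eta\sqrt\kappa.\tag{B.1}$$

Choose a constant $u_\eta$ such that $h\ge1-\eta$ on the symmetric set $G=\{u>u_\eta\}$. Then
$$|G|\le\int_G\rho_r^{-1}\le\frac{\kappa}{(1-\eta)^3},\qquad\int u\le\int(u-u_\eta)_++C_\eta\sqrt\kappa.\tag{B.2}$$
Because $\log\mu\le\int u$, we have $\max u\le\int u+\log(1+\max w)$. Substituting this into $\int u\le|G|\max u+o(1)$ gives $\int u\le C\kappa\log(1+\|\phi\|_1)+o(1)$. This proves (2).

To prove (1), we localize. Choose $K\ge2$ so that $\log s$, and hence every $\log\rho_r$, varies by at most $\eta$ on arcs of length $2\pi/K$. For $x\in(0,\pi/K)$, cut the circle at the points $\pm(x+j\pi/K)$, $0\le j<K$. This produces one arc around $0$, one around $\pi$, and mirror pairs of arcs.

Put $d=\eta\pi/(2K)$. By averaging over $x$, we can arrange that the part of $G$ within distance $d$ of the cuts has measure at most $\eta|G|$. For each arc $J$, let $J^+$ be its $d$-neighborhood. Take a smooth $\chi_J\in[0,1]$ that vanishes on $J$, equals one off $J^+$, and satisfies $|\Lambda\chi_J|\le C_\eta$.

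Lemma B.1 gives $B:=\max(u-u_\eta)_+\le Cq\kappa$. The function $v_J=u-u_\eta-B\chi_J$ therefore satisfies $\Lambda v_J\le q(1+C_\eta\kappa)$ and $\{v_J>0\}\subset G\cap J^+$. A second application of Lemma B.1 yields
$$\int(u-u_\eta)_+\le\sum_J\int(v_J)_+\le\{1+o(1)\}\frac{\pi^2q}4\sum_J|G\cap J^+|^2 .$$
No point lies in more than three of the sets $J^+$. Replacing $J^+$ by $J$ thus changes the last sum by at most $C\eta\kappa^2$.

Let $y_J=\int_{G\cap J}\rho_r^{-1}$. The arc around $0$ and the arc around $\pi$ each contribute at most $e^{2\eta}m(r)y_J^2$ to the sum. A mirror pair contributes at most
$$2e^{2\eta}(\max\rho_r^2)\,y_J^2\le e^{2\eta}m(r)(2y_J)^2 .$$
Hence $\sum_J|G\cap J|^2\le e^{2\eta}m(r)(\sum_Jy_J)^2$. By (B.2),
$$\int u\le c_n\{m(r)+C\eta\}+o(1+c_n),$$
where $C$ does not depend on $\eta$. All bounds are uniform in $\phi$ and $r$. Insert this into (B.1) and let $\eta\downarrow0$ to obtain (1).

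**Proof of Lemma 1(b).** Fix $\eta\in(0,\frac12)$. Choose an even positive trigonometric polynomial $w_1$, of fixed degree $\ell$, with $|\log\{w_1(f+rg)\}|\le\eta$. Put $k=q-\ell$.

Write $m(r)=\rho_r(\omega_0)^2/\nu$, where either $\nu=1$ and $\omega_0\in\{0,\pi\}$, or $\nu=2$ and $0<\omega_0<\pi$. Let $\Omega=\{\pm\omega_0\}$, a set of $\nu$ points on the circle. Set $\alpha=(1-\eta)^2\pi\kappa\rho_r(\omega_0)/\nu$. Let $G$ be the union of the arcs of half-width $\alpha/(1-\eta)$ centered on $\Omega$. Then $\int_G(s+r)\le r\kappa$ for large $n$.

Let $\mathsf T_k$ and $\mathsf U_{k-1}$ be the Chebyshev polynomials. Put $x=\cos(\omega/2)/\cos(\alpha/2)$ and
$$R(\omega)=\tan^2(\alpha/2)\,\mathsf U_{k-1}(x)^2 .$$
This is an even nonnegative trigonometric polynomial of degree $k-1$. The function
$$e^{ik\omega/2}\Big\{\mathsf T_k(x)+i\,\frac{\sin(\omega/2)}{\cos(\alpha/2)}\,\mathsf U_{k-1}(x)\Big\}$$
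is a polynomial in $e^{i\omega}$ with leading coefficient $\cos^{-k}(\alpha/2)$ and squared modulus $1+R$. Jensen's formula gives
$$\int\log(1+R)\ge-2k\log\cos(\alpha/2)\ge k\alpha^2/4 .$$
For $\alpha/(1-\eta)\le|\omega|\le\pi$, the bound $\mathsf U_{k-1}(x)^2\le1/(1-x^2)$ gives $R\le C_\eta\alpha^2/\omega^2$. The integral of $R$ over this range is therefore $o(1)$.

It follows that $w_2(\omega)=1+\sum_{\omega'\in\Omega}R(\omega-\omega')$ satisfies
$$\int_{G^c}w_2\le1+o(1),\qquad\int\log w_2\ge\frac{\nu k\alpha^2}{4}-o(1)=(1-\eta)^4\frac kq\,c_nm(r)-o(1).$$

By the Fejér–Riesz theorem, $w=w_1w_2\exp\{-\int\log(w_1w_2)\}$ corresponds to a stable $\phi\in\mathbb R^q$. Using $h_\mu\le1$ on $G$ and $h_\mu\le\mu wg$ off $G$, we obtain
$$D\le\int_{G^c}w(f+rg)\le\sigma^2\exp\Big\{I(r)-\int\log w_2+2\eta+o(1)\Big\}.$$

Finally, we use the strong Szegő theorem (Simon, 2005, Chapter 6). For smooth positive $w$ with $\int\log w=0$, it states that $\log\det T_N(1/w)$ increases to $\frac12\int(\log w)\Lambda\log w$ as $N\to\infty$. This quadratic form in $\log w$ is nonnegative. Since $\log w_2\ge0$, Lemma B.1(a) gives
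$$\log\det T_N(1/w)\le\int(\log w_2)\Lambda\log w_2+O(1)\le q\int\log w_2+O(1).$$
Combine the last three displays, use $q/N\to0$, and let $\eta\downarrow0$ slowly. ∎

### Appendix C: Proofs of Theorem 2 and Corollary 1

Let $c_n=\pi^2p^2q/(4n^2)$ and $\ell_n=\log\{L_n/(n\sigma^2)\}$. Apply Theorem 1 with $\eta$ tending to zero slowly. By (1), with probability tending to one,
$$\ell_n(\theta)\ge\int\log w+I(r(\beta))-c_nm(r(\beta))-o(1+c_n)\quad\text{for all }\theta.\tag{C.1}$$
The case $r(\beta)=0$ follows by continuity. The coefficients of $a$ are at most $2^q\exp(\frac12\int\log w)$ in modulus. The right side of (C.1) therefore diverges as $\|\theta\|\to\infty$, and a global minimizer exists.

Next, for every fixed $r\ge0$,
$$\inf\ell_n\le\inf E_n-\log\sigma^2\le I(r)-c_nm(r)+o_p(1+c_n).\tag{C.2}$$
If $r=0$ or $\tau=0$, this follows by evaluating $E_n$ at $\theta^0$. Otherwise $q\to\infty$, and it follows from the upper bound of Theorem 1 and Lemma 1(b). Under either definition of $\hat\theta$, the right side of (C.2) also bounds $\ell_n(\hat\theta)$.

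Suppose that $\tau<\infty$. The two displays show that $\ell_n(\hat\theta)$ and $\Psi_\tau(r(\hat\beta))$ both converge in probability to $\min\Psi_\tau$. The function $\Psi_\tau$ is continuous, vanishes at zero and diverges at infinity. If $\tau<\tau^*$, then $\Psi_\tau\ge(1-\tau/\tau^*)I$. If $\tau>\tau^*$, its minimum is negative. This proves (a) and (b).

Suppose that $\tau=\infty$. Since $m(r)\uparrow1$, the upper bound gives $\ell_n(\hat\theta)/c_n\le-1+o_p(1)$. The lower bound then forces $m(r(\hat\beta))\to_p1$, which proves (c).

In cases (b) and (c), $\ell_n(\hat\theta)$ is below a negative constant with probability tending to one. Theorem 1 and (2) then give the bound on $\|\hat\phi\|_1$.

In Corollary 1, the penalty is at most $k_n(p+q)/n=o(1)$. The selected fit therefore minimizes $\log L_n$ to within $o(1)$. ∎

### Appendix D: Proof of Theorem 3

The main step is to show that there are $r_0>0$ and $R_n=O_p(1)$ such that
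$$L_n(\beta,\phi)\ge L_n(\beta,\phi^0)-R_n\{q+r(p+q)+nr^2\}\tag{D.1}$$
for all $\phi$ and all $\beta$ with $r=r(\beta)\le r_0$, with probability tending to one. By continuity we may assume that $r>0$. All bounds below are uniform in $\beta$.

**A determinant inequality.** For $v\in\mathbb R^N$, let $Z(v)$ have rows $(v_t,v_{t-1},\dots,v_{t-2q+1})$ for $2q\le t\le N$. Let $W$ be lower triangular with positive diagonal and $W'T_{2q}(f)W=\mathrm{Id}$. Its singular values are bounded away from zero and infinity, and its first $q$ columns are shifts of $a^0/\sigma$.

Partition $S=W'Z(z)'Z(z)W/n$ into $q\times q$ blocks. For each of the first $q$ columns of $Z(z)W$, the squared distance to the span of the later columns is at most $L_n(\beta,\phi)/\sigma^2$. Indeed, a shift of the filter $a$ supplies an admissible linear combination. Gram–Schmidt orthogonalization gives
$$\det S/\det S_{22}\le\{L_n(\beta,\phi)/(n\sigma^2)\}^q .$$

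Let $k$ be the number of eigenvalues of $S$ below $\frac14$, and let $\lambda_{\min}$ be the smallest eigenvalue, shown below to be positive. We have $\log x\le x-1$ for all $x>0$, and $\log x\ge x-1-C(x-1)^2$ for $x\ge\frac14$. Therefore
$$\frac{L_n(\beta,\phi)}{n\sigma^2}\ge\frac{\operatorname{tr}S_{11}}q-\frac Cq\|S-\mathrm{Id}\|_F^2-\frac kq\log_+\frac1{\lambda_{\min}}.\tag{D.2}$$

**The trace.** Each diagonal entry of $n\sigma^2S_{11}$ equals $L_n(\beta,\phi^0)$ with some of its first $q$ and last $q$ summands removed. These $2q$ summands total $O_p\{q+r(p+q)\}$, by the usual bound on the norm of a $2q\times p$ Gaussian matrix.

**A decomposition.** By Lemma A.1, for a unit vector $u$, the vector $Xu$ belongs to the convex symmetric set $\mathcal K=\{v:\|Z(v)\|\le C\sqrt n\}$ with probability at least $\frac12$. Gaussian concentration gives $\operatorname{dist}(Xu,\mathcal K)\le C\sqrt p$ with probability at least $1-e^{-3p}$.

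Take a union bound over a $\frac12$-net of the sphere with at most $5^p$ points. The convex hull of this net contains the ball of radius $\frac12$. Hence, with probability tending to one, every $Xb$ can be written as $v+d$ with
$$\|Z(v)\|^2\le Crn,\qquad\|Z(d)\|_F^2\le2q\|d\|^2\le Cqrp.\tag{D.3}$$

**The small eigenvalues.** If $r_0$ is small, Lemma A.1 and (D.3) show that all singular values of $Z(e-v)W/\sqrt n$ are at least $\frac34$. It follows that $k/16\le\|Z(d)W\|_F^2/n$, so $k\le Cqr\kappa_n$.

Now apply Theorem 1 to polynomials $c$ of degree at most $2q-1$, with $w=|c|^2$. Choose $\mu$ so that $\int sh_\mu=4r\kappa_n$, and put $u=\log(1+\mu w)$. Then
$$\|Z(z)c\|^2\ge\frac{n}{C\mu}\int sh_\mu\ge\frac nC\|c\|^2e^{-\max u}.$$
Since $|\{u>1\}|\le Cr\kappa_n$, Lemma B.1 gives $\max u\le1+Cqr\kappa_n$. Thus
$$\lambda_{\min}\ge C^{-1}\exp(-Cqr\kappa_n).\tag{D.4}$$
The last term of (D.2) is consequently at most $C(r\kappa_n+r^2q\kappa_n^2)$.

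**The Frobenius norm.** Expand $Z(z)'Z(z)$ using $z=e-Xb$. There are three kinds of term.

First, each entry of $Z(e)'Z(e)/n$ has variance $O(1/n)$, and the mean of this matrix is $\{1+O(q/n)\}T_{2q}(f)$. Hence $\|Z(e)'Z(e)/n-T_{2q}(f)\|_F^2=O_p(q^2/n)$.

Second, condition on $e$. The linear map $v\mapsto Z(e)'Z(v)$, with the Frobenius norm on its range, has operator norm $O_p(\sqrt{nq})$ and Hilbert–Schmidt norm $O_p(q\sqrt n)$. The Gaussian bound $\mathrm E\|B\Xi\|\le\|B\|_F+\sqrt p\,\|B\|$ gives $\|Z(e)'Z(Xb)\|_F^2=O_p\{rnq(p+q)\}$.

Third, the triangle inequality for the Schatten 4-norm and (D.3) give $\|Z(Xb)'Z(Xb)\|_F\le Cr(n\sqrt q+qp)$.

Together these yield
$$q^{-1}\|S-\mathrm{Id}\|_F^2=O_p\{q/n+r(p+q)/n+r^2(1+q\kappa_n^2)\}.$$
Since $q\kappa_n^2$ is bounded, (D.1) follows from (D.2).

**Conclusion.** Decrease $r_0$ so that $\Psi_\tau>0$ on $(0,r_0]$. Let $\check\theta$ minimize $L_n$ subject to $r(\beta)\le r_0$, and put $\check r=r(\check\beta)$. The lower bound of Appendix C and the inequality $L_n(\check\theta)\le L_n(\theta^0)$ give $\check r\to_p0$ and $L_n(\check\theta)/n\to_p\sigma^2$. In particular, $\check\theta$ is a local minimizer with probability tending to one. The statements about global minimizers follow from Theorem 2.

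Let $\tilde X$ be $X$ filtered by $a^0$. Its columns are independent with distribution $N(0,T_n(|a^0|^2g))$. Since $p/n\to0$, we have $\|\tilde X'\tilde X/n-(\int|a^0|^2g)\,\mathrm{Id}\|\to_p0$. Given $\epsilon$, the variable $\|\tilde X'\epsilon\|^2$ is $\epsilon'T_n(|a^0|^2g)\epsilon$ times a $\chi^2_p$ variable. Therefore
$$nr(\beta^\circ)/p\to_p\frac{\sigma^2}{\int|a^0|^2g}=\Big(\int s^{-1}\Big)^{-1}.$$

Put $\Delta=L_n(\check\beta,\phi^0)-L_n(\check\theta)$. The inequality $L_n(\check\theta)\le L_n(\beta^\circ,\phi^0)$ and (D.1) give
$$\|\tilde X(\check\beta-\beta^\circ)\|^2\le\Delta\le R_n\{q+\check r(p+q)+n\check r^2\}.$$
Since $\check r=o_p(1)$, this first yields $\check r=O_p\{(p+q)/n\}$. Substituting back gives $\Delta=O_p(q+p^2/n)$, which proves the bound for $\check\beta$. That bound is $o_p(p/n)$ when $q=o(p)$, so the efficiency statement follows.

Finally, $\check\phi$ is the least squares solution given $\check\beta$. Hence $\Delta\ge C^{-1}n\lambda_{\min}\|\check\phi-\phi^0\|^2$. If $pq^2=O(n^2)$, then $q\check r\kappa_n=O_p(1)$, and (D.4) gives the bound for $\check\phi$. ∎
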